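# Tight Limits on Read-Once Dissociation Bounds for Positive CNFs

Claude

*Autonomous unpublished manuscript*

Dissociation bounds the probability of a Boolean function by splitting its variables into independent copies until the function becomes read-once. This paper determines how good such a bound can be when computation is free. We allow any sequence of conjunctive dissociations, disjunctive dissociations and model-based weakenings, and formulas of any size. We measure the loss by the factor by which the rates −ln(1−p) of the variables must be divided before the bound certifies a probability of at most 1/2. For positive CNFs with m clauses, the worst-case factor is Θ(log m / log log m), whereas for model-based read-once bounds it is Θ(log m). For positive DNFs with terms of size at most k, it lies between Ω(log k / log log k) and O(log k). The hard CNF also shows that the Harris and van den Berg–Kesten inequalities, however often they are combined, do not locate all thresholds up to a constant factor.

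## 1. INTRODUCTION

Computing the probability of a positive Boolean function is #P-hard, but it is easy for a read-once formula. Gatterbauer and Suciu [2014] introduced *dissociation* as a way from the former to the latter. They found the optimal oblivious probabilities for a single conjunctive or disjunctive step, and they showed that such steps subsume the model-based bounds of Fink and Olteanu [2011]. They left open the exploration of the infinitely many dissociations of a function. This paper asks how good the best of them is.

We first need a measure of quality. Write the probability of a variable as $1-e^{-\lambda}$ and call $\lambda$ its *rate*. Suppose that $\mathbb P[f]\le 1/2$. A method has *gap* at most $K$ if it can prove this inequality once all rates are divided by $K$. An exact method has gap 1. This is the scale on which the Kahn–Kalai theorem measures the union bound.

Our main result is that *the worst-case gap of read-once dissociation bounds on positive CNFs with $m$ clauses is $\Theta(\log m/\log\log m)$*. For the lower bound, we construct a CNF on which every such bound is at least 0.99. Yet its true probability is at most $m^{-1/7}$, even after all rates are multiplied by $\Omega(\log m/\log\log m)$.

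*Example* 1.1 (*Sharing at Every Scale*). Take $m$ disjoint clauses, each of total rate $d\approx\ln\ln m$. This formula is read-once and almost surely false, since any $s$ clauses hold with probability at most $\exp(-se^{-d})$. Now add, for each $j\le\log_2 m$, shared variables of total rate $2^j$, each occurring in a random $2^{-j}/\log_2 m$ fraction of the clauses. The rate of a clause grows by only about 1, and the formula stays almost surely false. But among $s$ random clauses, for any large $s\le m$, the variables that occur twice have total rate at least $s/\mathrm{polylog}(m)$. Intuitively, handling them costs more than the gain $se^{-d}$. Sections 4 and 5 prove that no choice of dissociations avoids this cost. ∎

**Scope.** Our lower bound concerns the steps listed in Definition 3.1. It does not apply to Shannon expansion, which is exact when used without limit. The number of variables of the hard CNF is very large compared with $m$, and our constants are not optimized. The matching upper bound is an existence result. It uses the recent solution of Talagrand's conjecture on fractional covers (Theorem 6.1), whereas the lower bound uses only textbook facts.

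**Main contributions.** (1) We prove a lower bound that holds for all sequences of conjunctive, disjunctive and model-based steps ending in a read-once formula. (2) We match it for every positive CNF, and show that dissociation beats the worst-case gap of model-based bounds by a factor $\Theta(\log\log m)$. (3) We transfer the lower bound to lineages of conjunctive queries without self-joins. (4) We rule out a natural way of explaining the logarithm in the Kahn–Kalai theorem by disjoint coupon collector events.

**Outline.** Section 2 fixes notation, and Sect. 3 defines derivations and states the main theorems. Section 4 constructs the hard CNF, and Sect. 5 completes the lower bound. Section 6 proves the upper bound. Section 7 draws consequences, Sect. 8 discusses earlier work, and Sect. 9 concludes.

## 2. NOTATION AND CONVENTIONS

All Boolean functions are positive. We identify a function with the family of its *models*, i.e. the sets of true variables that satisfy it. A *$p$-sample* contains each variable $x$ independently with probability $p_x$, and $\mathbb P_p[F]$ is the probability that it lies in $F$. We write $\mathbb P[f;\lambda]$ when $p_x=1-e^{-\lambda_x}$. We put $\bar z=1-z$, $q^T=\prod_{x\in T}q_x$ and $q(T)=\sum_{x\in T}q_x$.

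The family $F\,\square\,G$ consists of the sets that contain disjoint members of $F$ and $G$. A *read-once formula* is a constant or a binary $\wedge,\vee$-tree whose leaves are distinct variables.

For a function $h$ of independent random elements $\xi_x$, let $h_A=\mathbb E[h\mid\xi_A]$ and $\Delta_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}h_B$. This is the *Hoeffding decomposition*: the $\Delta_A$ are orthogonal, $h_A=\sum_{B\subseteq A}\Delta_B$, and $\sum_A\mathbb E[\Delta_A^2]=\mathbb E[h^2]$.

## 3. DERIVATIONS AND THEIR GAP

*Definition* 3.1 (*Derivation*). A *derivation* is a finite sequence of the following steps. Here $x$ is any variable of the current function, possibly a copy made earlier, and $p$ is its probability.

- (C) Write the function as $\bigwedge_j f_j(x,\mathbf y)$ and replace it by $\bigwedge_j f_j(x_j,\mathbf y)$, where the fresh variables have probabilities with $\prod_j p_j\ge p$.
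- (D) Write it as $\bigvee_j f_j(x,\mathbf y)$ and replace it by $\bigvee_j f_j(x_j,\mathbf y)$, where all $p_j\ge p$.
- (M) Replace it by any function of the same variables that it implies.

Let $U[f;\lambda]$ be the infimum of $\mathbb P[g]$ over all derivations from $f$, with rates $\lambda$, to a read-once formula $g$.

Steps (C) and (D) are the upper bounds of [Gatterbauer and Suciu 2014, Theorem 4.8], and (M) gives all model-based upper bounds. Note that $U$ is nondecreasing in $\lambda$, since (D) with a single copy can raise a probability.

*Definition* 3.2 (*Gap*). The *gap* of a class of functions is the infimum of all $K\ge1$ such that $\mathbb P[f;\lambda]\le1/2$ implies $U[f;\lambda/K]\le1/2$, for all $f$ in the class and all rates $\lambda$.

THEOREM 3.3 (LOWER BOUND). *There is a constant $c>0$ such that, for every large $m$, some positive CNF $f$ with $m$ clauses and some rate $\lambda$, equal for all variables, satisfy*

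$$U[f;\lambda]\ge0.99\qquad\text{and}\qquad\mathbb P\Big[f;\ \frac{c\ln m}{\ln\ln m}\,\lambda\Big]\le m^{-1/7}.$$

THEOREM 3.4 (UPPER BOUND). *Positive CNFs with at most $m$ clauses have gap $O(\log m/\log\log m)$. Steps (D) and (M) suffice.*

We next describe what a derivation preserves. A *labelled function* $g$ is a function of independent variables, called *copies*, each of which has a probability and is labelled by an original variable. For a set $\Lambda$ of copies, let $\Lambda_x$ be those with label $x$, and let $\mathbb P[\Lambda_x]$ be the product of their probabilities.

*Definition* 3.5 (*Forcing*). A set $\Lambda$ is *admissible* if $\mathbb P[\Lambda_x]\ge p_x$ for all $x$. A set $T$ of original variables *forces* $g$ if $g$ has an admissible model with all labels in $T$. Let $F(g)$ be the family of sets that force $g$.

LEMMA 3.6 (DERIVATIONS AND FORCING).

(1) *Every labelled function $g$ satisfies $\mathbb P_p[F(g)]\le\mathbb P[g]$.*

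(2) *If $g$ is derived from $f$, then $f\subseteq F(g)$.*

(3) *Suppose that each copy in $g$ has the probability of its label, and that each model of $f$ forces $g$ with at most one copy per variable. Then (D) and (M) derive $g$ from $f$.*

PROOF. (1) Write $F(g)$ as a DNF with one term for each admissible model $\Lambda$, namely the conjunction of its labels. For one $x$ at a time, replace $x$ in the term of $\Lambda$ by $\bigwedge\Lambda_x$. To compare the old and new functions, fix everything except $x$ and its copies. If a term without $x$ is true, both functions are true. Otherwise the old function is $0$ or $x$. In the latter case the new one is implied by some $\bigwedge\Lambda_x$, which has probability at least $p_x$. So the probability never decreases, and the final function implies $g$.

(2) Start from a model of $f$ and follow the steps. In (C), replace $x$, if present, by all the $x_j$. In (D), replace it by one $x_j$ whose $f_j$ is true. In (M), change nothing. The set remains an admissible model.

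(3) Write $f$ as the DNF of its models. Use (D) to give each term the copies with which it forces $g$. The result implies $g$. □

## 4. A CNF WITH SHARED VARIABLES AT EVERY SCALE

We define the hard CNF (Sect. 4.1) and show that it has no cheap certificates of a certain general form (Sect. 4.2).

### 4.1. The Construction

Let $m$ be large, and put

$$J=\lfloor\log_2m\rfloor,\qquad\eta=\frac1{J+1},\qquad d=\lceil\ln(4/\eta)\rceil,\qquad\rho_j=\eta2^{-j}.$$

Each of the $m$ clauses of $f$ has $dn$ *private* variables. There are also *shared* variables on levels $j=0,\dots,J$. Level $j$ has $2^jn$ variables. For each set $B$ of clauses, a fraction $\rho_j^{|B|}(1-\rho_j)^{m-|B|}$ of them occurs in exactly the clauses of $B$. The integer $n$ is chosen to make these numbers integral and is sufficiently large in terms of $m$. There are $N\le m(d+2)n$ variables in total.

At rate $t/n$, the true variables of level $j$ can be generated by $M_j\sim\mathrm{Poisson}(t2^j)$ independent uniform draws. Given $M_j$, the clauses are missed by these draws *independently*, each with probability $(1-\rho_j)^{M_j}$.

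PROPOSITION 4.1 (TRUE PROBABILITY). *For $t=\ln m/(6d)$ and large $m$, we have $\mathbb P[f;t/n]\le m^{-1/7}$.*

PROOF. Let $X=\sum_j\rho_jM_j$. Then $\mathbb E[e^X]=\exp\big(\sum_jt2^j(e^{\rho_j}-1)\big)\le e^{2t}$, so $\mathbb P[X>td]\le e^{2t-td}=m^{-1/6+o(1)}$. Given the $M_j$, the clauses are false independently, each with probability at least $e^{-td-2X}$. If $X\le td$, this is at least $m^{-1/2}$, and $f$ has conditional probability at most $e^{-\sqrt m}$. □

### 4.2. Certificates

Until the end of Sect. 5, let $q=1-e^{-1/n}$.

*Definition* 4.2 (*Certificate and Weight*). A *certificate* $\sigma=(A;F_1,\dots,F_s)$ consists of a set $A$ of variables and $s\ge0$ arbitrary positive functions. It *accepts* $T$ if $A\subseteq T$ and $T\setminus A\in F_1\square\cdots\square F_s$. Its cost is

$$\mathrm{cost}(\sigma)=(2q)^{|A|}e^{-E/64},\qquad\text{where }E=\sum_i\big(1-\mathbb P_q[F_i]\big).$$

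The *weight* $\mathrm{wt}(F)$ is the infimum of $\sum_\sigma c_\sigma\,\mathrm{cost}(\sigma)$ over finitely supported $c_\sigma\ge0$ such that $\sum_{\sigma\text{ accepts }T}c_\sigma\ge1$ for all $T\in F$ with $|T|\le m$.

PROPOSITION 4.3 (A RANDOM MODEL). *There is a random minimal model $T^*$ of $f$ such that $\mathbb P[T^*\in F]\le3\,\mathrm{wt}(F)$ for every $F$. In particular, $\mathrm{wt}(f)\ge1/3$.*

PROOF. Let $Y$ be a $q$-sample of the shared variables. Independently, let $Z_i$ be a $q$-sample of the private variables of clause $i$, conditioned to be nonempty. Let $S$ be the union of $Y$ and those $Z_i$ whose clause $Y$ misses. Let $T^*\subseteq S$ be a minimal model, so that $|T^*|\le m$. It suffices to show that a certificate $\sigma$ accepts $T^*$ with probability at most $3\,\mathrm{cost}(\sigma)$.

Acceptance requires $A\subseteq Y\cup\bigcup_iZ_i$. This event has probability at most $(2q)^{|A|}$, since $1-e^{-d}\ge1/2$. We condition on it and bound the probability of acceptance by $3e^{-E/64}$. This is trivial if $E<4$. If $E>m$, then more than $m$ of the $F_i$ have only nonempty members, and $\sigma$ cannot accept $T^*$. So there is a level $j$ with $2^{j+2}\le E<2^{j+3}$.

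Under the conditioning, $Y\setminus A=Y^\circ\setminus A$ for a $q$-sample $Y^\circ$. If clause $i$ has a private variable in $A$, then $Z_i\setminus A=Z_i^\circ\setminus A$ for an unconditioned $q$-sample $Z_i^\circ$. The other $Z_i$ keep their laws, and all these sets are independent. Generate level $j$ of $Y^\circ$ by $M\sim\mathrm{Poisson}(2^j)$ draws. By Chernoff bounds, $2^{j-1}\le M\le2^{j+1}$ except with probability $2e^{-2^j/8}\le2e^{-E/64}$. Fix such a value $M$.

Let $V$ be the union of the other levels of $Y^\circ$, the sets $Z_i^\circ$, and those remaining $Z_i$ whose clause the $M$ draws miss. The draws hit the clauses independently, each with probability at least $1-e^{-\eta/2}\ge e^{-d}$. Since $e^{-d}$ is the probability that an unconditioned private sample is empty, $V$ is stochastically dominated by a $q$-sample of all variables.

The set $S\setminus A$ has at most $M\le E/2$ elements outside $V$. Hence, if $\sigma$ accepts $T^*$, then $V$ contains disjoint members of all but at most $E/2$ of the $F_i$. Apply Lemma 3.6(1) with a separate copy of the variables for each $F_i$. It bounds the probability of this event by the probability that at most $E/2$ of $s$ independent events fail, where $E$ failures are expected. This is at most $e^{-E/8}$. □

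## 5. FROM READ-ONCE FORMULAS TO CERTIFICATES

We now show that a read-once formula of small probability gives cheap certificates. Put

$$L=2^{15},\qquad K=32L^2,\qquad p=1-e^{-K/n}.$$

Forcing refers to this $p$. For large $n$ we have $2q/p\le4/K$. In this section, $o(1)$ tends to zero as $n\to\infty$ with $m$ fixed, uniformly over all formulas.

For a labelled function $u$, write $\mathrm{wt}(u)=\mathrm{wt}(F(u))$. We use four properties of the weight.

- (W1) If $1_F\le\sum_ic_i1_{F_i}$ on sets of size at most $m$, with $c_i\ge0$, then $\mathrm{wt}(F)\le\sum_ic_i\,\mathrm{wt}(F_i)$.
- (W2) $\mathrm{wt}(F\square G)\le\mathrm{wt}(F)\,\mathrm{wt}(G)$.
- (W3) The supersets of $A$ have weight at most $(2q)^{|A|}$.
- (W4) $\mathrm{wt}(u)\le\exp\big(-(1-\mathbb P[u])^{1/K}/64\big)$.

Properties (W1) and (W3) are immediate. For (W2), concatenate pairs of certificates whose sets $A$ are disjoint. For (W4), use the certificate $(\emptyset;F(u))$. A $p$-sample is the union of $K$ independent $q$-samples, so Lemma 3.6(1) gives $1-\mathbb P[u]\le1-\mathbb P_p[F(u)]\le(1-\mathbb P_q[F(u)])^K$.

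For $z\in[0,1]$ and $R=-\ln\bar z$, define

$$\psi(z)=\frac{R+R^2}{L^2},\qquad\Psi(z)=\min\Big\{\psi(z),\ \exp\big(-\bar z^{1/K}/64\big)\Big\}.$$

The function $\Psi$ is continuous on $[0,1]$, and $\Psi(z)\le2z$. Rates add under independent disjunction, and $R\ge z$. Hence

$$\psi(y)+\psi(z)\le\psi(1-\bar y\bar z)-2yz/L^2.\tag{1}$$

Our goal is $\mathrm{wt}(u)\le\psi(\mathbb P[u])$. The main difficulty is that (C) lets one variable serve both sides of a conjunction. We treat unlikely formulas (Sect. 5.1) and conjunctions (Sect. 5.2) first, and then run an induction (Sect. 5.3).

### 5.1. Unlikely Formulas

Let $\varepsilon_m=1$ and $\varepsilon_{t-1}=2^{-m-3}\varepsilon_t^3$ for $t=m,\dots,1$. These numbers do not depend on $n$.

LEMMA 5.1 (UNLIKELY FORMULAS). *Let $u$ be a labelled read-once formula with $\mathbb P[u]<\varepsilon_0$. Suppose that $\mathrm{wt}(u')\le2\mathbb P[u']$ for every $u'$ obtained by fixing at least one leaf of $u$. Then $\mathrm{wt}(u)\le\mathbb P[u]/L^2$.*

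PROOF. Let $\xi_x$ be the random values of the leaves labelled $x$, and let $h$ be the indicator of $u$. Call a set $A$ with $|A|\le m$ *critical* if $h_A\ge\varepsilon_{|A|}$ and $h_B<\varepsilon_{|B|}$ for all $B\subsetneq A$. This event depends only on $\xi_A$; let $\chi_A$ be its indicator. The empty set is not critical.

Let $T$ with $|T|\le m$ force $u$ through $\Lambda$. Sample $\xi$ conditioned on $\Lambda$ being true. Then $h_T=1$, so some $A\subseteq T$ is critical, and $T\setminus A$ forces the restricted formula $u|\xi_A$. The conditioned law of each $\xi_A$ has density at most $p^{-|A|}$ with respect to its original law. Hence, with expectations under the original law,

$$1\le\sum_{A\subseteq T}p^{-|A|}\,\mathbb E\big[\chi_A\cdot1_{F(u|\xi_A)}(T\setminus A)\big].$$

By (W1)–(W3) and the hypothesis,

$$\mathrm{wt}(u)\le\sum_{t=1}^m(4/K)^t\sum_{|A|=t}2\,\mathbb E[\chi_Ah_A].\tag{2}$$

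Fix $\xi_A$ such that $A$ is critical of size $t$, and fix $B\subsetneq A$. Let $(\Delta_C)$ be the Hoeffding decomposition of $h$ with $\xi_B$ fixed. If $C$ is disjoint from $A$ and $B\cup C$ is critical of size $t$, then $\Delta_C\ge\varepsilon_t-2^m\varepsilon_{t-1}\ge\varepsilon_t/2$. Since $\sum_C\mathbb E[\Delta_C^2]=h_B<\varepsilon_{t-1}$, the expected number of such $C$ is at most $4\varepsilon_{t-1}/\varepsilon_t^2$.

Summing over $B$, we expect at most $\varepsilon_t/2\le h_A/2$ other critical sets of size $t$. So, with conditional probability at least $h_A/2$, the formula is true and $A$ is the only critical set of its size. These events are disjoint for different $A$ of size $t$. Therefore $\sum_{|A|=t}\mathbb E[\chi_Ah_A]\le2\mathbb P[u]$, and Eq. 2 gives $\mathrm{wt}(u)\le32\mathbb P[u]/K$. □

### 5.2. Conjunctions

LEMMA 5.2 (CONJUNCTIONS). *Let $a,v$ be labelled read-once formulas with disjoint sets of leaves. Suppose that $\mathrm{wt}(u')\le\Psi(\mathbb P[u'])$ for $u'=a$, for $u'=v$, and for all their restrictions. Then $\mathrm{wt}(a\wedge v)\le\Psi(\mathbb P[a])\,\Psi(\mathbb P[v])+o(1)$.*

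PROOF. Let $B$ be a $\theta$-sample of the original variables, where $\theta=n^{-1/4}$. Fix the leaves with labels in $B$ at random, according to their probabilities, and call the results $a'$ and $v'$. By the Hoeffding decomposition of the indicator of $a$,

$$\mathbb E\big[(\mathbb P[a']-\mathbb P[a])^2\big]=\sum_{C\neq\emptyset}\theta^{|C|}\,\mathbb E[\Delta_C^2]\le\theta,\tag{3}$$

and likewise for $v$.

For a set $T_1$, let $\mathcal M_a(T_1)$ be the upward closure of the following sets $M$, disjoint from $T_1$. We require a model $\Lambda$ of $a$ with labels in $T_1\cup M$, with $\mathbb P[\Lambda_x]\ge p$ on $T_1$ and $\mathbb P[\Lambda_x]\ge\sqrt p$ on $M$. Define $\mathcal M_v$ in the same way. We claim that

$$\mathbb P[T_1\text{ forces }a']\ge\mathbb P_{\theta\sqrt p}[\mathcal M_a(T_1)]-\theta|T_1|.\tag{4}$$

Indeed, regard the event $x\in B$ as one more copy of $x$, of probability $\theta$. Consider the event that the true leaves with labels in $B\setminus T_1$, together with some admissible set with labels in $T_1$, satisfy $a$. This is a labelled function, and each member of $\mathcal M_a(T_1)$ forces it when the threshold $p$ is replaced by $\theta\sqrt p$. If it holds and $B\cap T_1=\emptyset$, then $T_1$ forces $a'$. Lemma 3.6(1) now gives Eq. 4.

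Let $T$ with $|T|\le m$ force $a\wedge v$ through $\Lambda$. For each $x$, the part of $\Lambda_x$ in $a$ or the part in $v$ has probability at least $\sqrt p$. So $T$ has a partition $T_1\cup T_2$ with $T_2\in\mathcal M_a(T_1)$ and $T_1\in\mathcal M_v(T_2)$. Call $T$ *exceptional* if one of these two families has $\mathbb P_q$-probability below $n^{-1/8}$.

Any family $\mathcal M$ satisfies $\sum_{M\in\mathcal M}q^{|M|}\le(1-q)^{-N}\mathbb P_q[\mathcal M]$. As $qN$ is bounded in terms of $m$,

$$\sum_{T\text{ exceptional}}(2q)^{|T|}\le2\,e^{2qN}\,2^m(1-q)^{-N}n^{-1/8}=o(1).$$

A $\theta\sqrt p$-sample dominates the union of $\lfloor n^{1/4}\rfloor$ independent $q$-samples. So, by Eq. 4, each $T$ that is not exceptional lies in $F(a')\square F(v')$ with probability $1-o(1)$. Properties (W1)–(W3) give

$$\mathrm{wt}(a\wedge v)\le o(1)+(1+o(1))\,\mathbb E\big[\Psi(\mathbb P[a'])\,\Psi(\mathbb P[v'])\big].$$

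Equation 3 and the uniform continuity of $\Psi$ finish the proof. □

LEMMA 5.3 (SLACK AT A CONJUNCTION). *If $y,z\in[0,1]$ and $yz\le1-e^{-L}$, then $\Psi(y)\Psi(z)\le(1-\bar y\bar z/256)\,\psi(yz)$.*

PROOF. We may assume $0<y\le z<1$. Let $R_1,R_2,R$ be the rates of $y,z,yz$. From $e^{-R}=\bar y+y\bar z$ we get

$$R_1-R\le\min\{\ln2,\ \bar z(e^{R_1}-1)\}.$$

Also $R\ge zR_1/4$. For $y\le1/2$ this follows from $R\ge yz$ and $R_1\le2y$. Otherwise it follows from $R\ge1/4$ and $R_1\le R+\ln2$. Hence $\psi(yz)\ge z\psi(y)/8$.

Case 1: $1+R_2\le L/4$. Since $R_2\le z(1+R_2)$, we have $\psi(z)\le z/16$. So $\psi(y)\psi(z)\le\psi(yz)/2$.

Case 2: $1+R_2>L/4$. Put $r=\min\{R_2,L+1\}$, so that $r\ge R_1$ and $r\ge L/5$. We have $R\ge R_1/8$, and $(e^s-1)/s$ increases with $s$. Therefore

$$\ln\frac{\psi(y)}{\psi(yz)}\le\frac{2(R_1-R)}R\le16\bar z\,\frac{e^{R_1}-1}{R_1}\le\frac{80}Le^{r-R_2}\le\frac{80}Le^{(r-R_2)/K}\le\frac{\bar z^{1/K}}{128}.$$

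Thus $\Psi(y)\Psi(z)\le\psi(yz)\exp(-\bar z^{1/K}/128)\le(1-\bar z/256)\,\psi(yz)$. □

### 5.3. The Induction

PROPOSITION 5.4 (WEIGHT OF READ-ONCE FORMULAS). *If $n$ is large in terms of $m$, then every labelled read-once formula $u$ satisfies $\mathrm{wt}(u)\le\psi(\mathbb P[u])$.*

PROOF. We use induction on the number of leaves. Constants are trivial. By (W4), smaller formulas also satisfy the bound with $\Psi$. In arithmetic expressions, the name of a formula stands for its probability. If $u<\varepsilon_0$, apply Lemma 5.1. If $u>1-e^{-L}$, then $\psi(u)>1$. So assume $\varepsilon_0\le u\le1-e^{-L}$.

Let $D$ be a Lipschitz constant of $\psi$ on $[0,1-e^{-L}/2]$, and put

$$\alpha=\frac{e^{-L}\psi(\varepsilon_0/2)}{1024},\qquad\beta=\min\Big\{\frac{\varepsilon_0}2,\frac{e^{-L}}2,\frac\alpha{2D}\Big\},\qquad\tau=\min\Big\{\frac{e^{-L}}2,\frac{\beta\varepsilon_0}{2DL^2}\Big\}.$$

For a subformula $v$, let $a$ and $b$ be $u$ with $v$ replaced by 1 and by 0. Then $u$ implies $b\vee(a\wedge v)$, so

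$$F(u)\subseteq F(b)\cup F(a\wedge v)\subseteq F(b)\cup F(v).$$

The probabilities satisfy $u=av+b\bar v$, and hence

$$1-\bar b\bar v=u+v\bar a,\qquad1-\bar b(1-av)=u+bv\bar a.\tag{5}$$

Walk down from the root, where $a=1$ and $b=0$. At an $\vee$-gate take the more probable child; this leaves $a$ unchanged. At an $\wedge$-gate take the less probable child; this leaves $b$ unchanged. Stop at the first $v$ with $\bar a\ge\tau$ or $b\ge\beta$.

Case 1: The walk reaches a leaf without stopping. Then $\mathrm{wt}(u)\le\psi(\beta)+2q\le\psi(\varepsilon_0)$ for large $n$.

Case 2: It stops just below an $\vee$-gate. Then $\bar a<\tau$ and $b\ge\beta$. The gate has probability at least $u-\beta\ge\varepsilon_0/2$, so $v\ge\varepsilon_0/4$. By Eqs. 1 and 5,

$$\mathrm{wt}(u)\le\psi(b)+\psi(v)\le\psi(u+\tau)-\frac{\beta\varepsilon_0}{2L^2}\le\psi(u).$$

Case 3: It stops just below an $\wedge$-gate. Then $b<\beta$ and $\bar a\ge\tau$, so $\varepsilon_0/2\le av\le u$. The gate is false with probability at most $2\bar v$, and the walk did not stop there. Hence $e^{-L}\le\bar u\le\tau+2\bar v$, which gives $\bar v\ge e^{-L}/4$. By Lemmas 5.2 and 5.3, followed by Eqs. 1 and 5,

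$$\begin{aligned}\mathrm{wt}(u)&\le\psi(b)+\psi(av)-\alpha\bar a+o(1)\\&\le\psi(u+\beta\bar a)-\alpha\bar a+o(1)\ \le\ \psi(u)-\alpha\tau/2+o(1).\end{aligned}$$

Since $\alpha\tau$ depends only on $m$, this is at most $\psi(u)$ for large $n$. □

PROOF OF THEOREM 3.3. Take $f$ from Sect. 4.1 and $\lambda=K/n$. Let $g$ be any read-once formula derived from $f$. Lemma 3.6(2) and Propositions 4.3 and 5.4 give

$$1/3\le\mathrm{wt}(f)\le\mathrm{wt}(g)\le\psi(\mathbb P[g]).$$

Since $\psi(0.99)<1/4$, we get $\mathbb P[g]\ge0.99$. The second inequality follows from Proposition 4.1, because $K$ is an absolute constant and $d=O(\log\log m)$. □

## 6. A MATCHING DISSOCIATION FOR EVERY CNF

We prove Theorem 3.4 by finding a scale at which clauses share little (Sect. 6.1). We then dispose of the models that satisfy almost all clauses with frequent variables (Sect. 6.2) and assemble the formula (Sect. 6.3). We need the following theorem of OpenAI [2026], in the form of [Fischer and Person 2027, Theorem 1.2].

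THEOREM 6.1 (ROUNDING FRACTIONAL COVERS). *Let $p\in[0,1]$, and let $c$ be a nonnegative function on the subsets of a finite set, with $c(\emptyset)=0$ and $\sum_Tc(T)p^{|T|}\le1/2$. Then there is a family $\mathcal G$ with $\sum_{T\in\mathcal G}(p/34)^{|T|}\le1/2$ such that every $A$ with $\sum_{T\subseteq A}c(T)\ge1$ contains a member of $\mathcal G$.*

The theorem extends to arbitrary positive weights $q_y$, with 68 in place of 34. Take a small $p$, replace $y$ by $\lfloor q_y/p\rfloor\ge q_y/(2p)$ clones, and give the value $c(T)$ to each set consisting of one clone of every element of $T$. Apply the theorem, and keep only the members of the cover that lie within one random choice of a clone for each $y$. The result covers the required sets and has expected weight at most $1/2$ at $q/68$.

### 6.1. A Scale with Little Sharing

Let $f$ have at most $m$ clauses, viewed as sets of variables, and let $\mathbb P[f;\lambda]\le1/2$. Here $m$ is large and $o(1)$ refers to $m\to\infty$. Put

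$$\ell=\ln(4m),\quad w=\frac{\ln\ell}{100},\quad q=\frac w\ell\lambda,\quad\delta=e^{-w},\quad\gamma=\frac{e^{-20w}}3,\quad\kappa=\frac{\gamma\delta}{100}.$$

Let $X_y\sim\mathrm{Poisson}(\lambda_y)$ be independent, and let $y$ be true if $X_y>0$. With probability at least $1/2-me^{-\ell}=1/4$, some clause of total rate at most $\ell$ is false. Condition on this event, and let $C$ be the first such clause. Then $q(C)\le w$, and $X_y=0$ for $y\in C$. Put

$$\rho(y)=\mathbb P[y\in C],\qquad\Gamma(s)=\sum_yq_y\min\{1,(s\rho(y))^2\}.$$

For every $\rho$, the sum of $\min\{1,(s\rho)^2\}/s$ over the powers of two $s$ is at most $4\rho$. So the sum of $\Gamma(s)/s$ is at most $4\,\mathbb E[q(C)]\le4w$. Among the first $\lceil4w/\kappa\rceil$ powers of two that are at least $1/\kappa$, we therefore find one with

$$\Gamma(s)\le\kappa s,\qquad\kappa s\ge1,\qquad1+\ln s\le e^{22w}.\tag{6}$$

Fix this $s$ and let $H=\{y:\rho(y)\ge1/s\}$. Call $A\subseteq H$ a *near-cover* if $\mathbb P[C\cap A=\emptyset]\le\gamma$.

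### 6.2. Near-Covers

LEMMA 6.2 (NEAR-COVERS ARE UNLIKELY). *There is a family $\mathcal G$ with $\sum_{T\in\mathcal G}(q/272)^T\le1/8$ such that every near-cover contains a member of $\mathcal G$.*

PROOF. We reveal a few elements of $C$, which makes the rest of $C\cap H$ nearly independent. Given $(X,C)$, draw $z_1,z_2,\dots$ independently. Each equals $y\in C\cap H$ with probability $q_y/w$, and a dummy symbol otherwise. Let $M=\lceil e^{66w}\rceil$, choose $l\in\{0,\dots,M-1\}$ uniformly, and let $Z=(l,z_1,\dots,z_l)$. For $y\in H$ and $T\subseteq H$, define

$$\rho_Z(y)=\mathbb P[y\in C\mid Z],\qquad e_Z(T)=\Big|\,\mathbb P[T\subseteq C\mid Z]-\prod_{y\in T}\rho_Z(y)\Big|.$$

*Near independence.* The conditional mutual informations $I_r=I(C;z_{r+1}\mid z_1,\dots,z_r)$ are nonincreasing in $r$. Each $y\in H$ has likelihood ratio at most $s$, and the dummy symbol contributes at most 1. So $I_0\le1+\ln s\le e^{22w}$.

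For fixed $l$, compare the law of $(z_{l+1},\dots,z_{l+t})$ given $Z$ with the product of its marginals. By the chain rule, their expected relative entropy is $\sum_{r<t}(I_l-I_{l+r})$. Its average over $l$ is at most $t^2I_0/(2M)$. By Pinsker's inequality, the expected $\ell_1$-distance is at most $te^{-22w}$. Each $T$ of size $t$ contributes $t!\,q^Te_Z(T)/w^t$ to this distance. Hence

$$\sum_Tq^T\,\mathbb E[e_Z(T)]\le\sum_t\frac{w^t}{t!}\,te^{-22w}=we^{-21w}.\tag{7}$$

*The marginals.* Let $\Phi_y(a)=a\ln(a/\lambda_y)-a+\lambda_y$. A law with means $a_y$ has relative entropy at least $\sum_y\Phi_y(a_y)$ with respect to the product Poisson law. Our conditioning had probability at least $1/4$. So, for any random variable $V$ and $a_V(y)=\mathbb E[X_y\mid V]$,

$$\sum_y\mathbb E[\Phi_y(a_V(y))]\le I(V;X)+\ln4.\tag{8}$$

Let $B_Z=\{y\in H:a_Z(y)<\lambda_y/2\}$. On this set, $\Phi_y(a_Z(y))\ge\lambda_y/7$. Since $I(Z;X)\le I(Z;C)\le MI_0$, Eq. 8 gives

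$$\mathbb E[q(B_Z)]\le7(MI_0+\ln4)\,w/\ell=O(we^{-12w}).\tag{9}$$

Next, $a_Z(y)=\mathbb E[a_C(y)\mid Z]$, and $a_C(y)=0$ when $y\in C$. For $y\in H\setminus B_Z$, Jensen's inequality on the event $y\notin C$ gives

$$\mathbb E[\Phi_y(a_C(y))\mid Z]\ge\Phi_y(a_Z(y))+a_Z(y)\ln\frac1{1-\rho_Z(y)}\ge\frac{\lambda_y}2\ln\frac1{1-\rho_Z(y)}.$$

Equation 8 with $V=C$, together with $I(C;X)\le\ln m$, now yields

$$\mathbb E\sum_{y\in H\setminus B_Z}q_y\ln\frac1{1-\rho_Z(y)}\le2w.\tag{10}$$

*The cover.* Define $c_Z(\emptyset)=0$, and

$$c_Z(\{y\})=\min\Big\{1,\ \frac1{20w}\ln\frac1{1-\rho_Z(y)}\Big\},\qquad c_Z(T)=\frac{e_Z(T)}\gamma\quad\text{for }|T|\ge2.$$

Let $A$ be a near-cover. With probability at least $1/2$, we have $\mathbb P[C\cap A=\emptyset\mid Z]\le2\gamma$. Inclusion–exclusion then gives

$$\prod_{y\in A}(1-\rho_Z(y))\le2\gamma+\sum_{T\subseteq A}e_Z(T).$$

So either the sum is at least $\gamma$, or the product is at most $3\gamma=e^{-20w}$. As $e_Z(T)=0$ for $|T|\le1$, both cases give $\sum_{T\subseteq A}c_Z(T)\ge1$.

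Thus $c=2\,\mathbb E[c_Z]$ fractionally covers all near-covers. By Eqs. 7, 9 and 10, $\sum_Tc(T)q^T\le1/5+o(1)$. Theorem 6.1 gives a cover of weight at most $1/2$ at $q/68$. Its members are nonempty, so its weight at $q/272$ is at most $1/8$. □

### 6.3. The Formula

PROOF OF THEOREM 3.4. Draw $C_1,\dots,C_s$ independently from the law of $C$. Let $d_y$ count the indices $i$ with $y\in C_i$, and let $P=\{y:d_y\ge2\}$. Define

$$g=\bigvee_{T\in\mathcal G}\bigwedge T\ \ \vee\bigvee_{\substack{A\subseteq P\\A\cap H\text{ not a near-cover}}}\Big(\bigwedge A\ \wedge\bigwedge_{i:\,C_i\cap A=\emptyset}\bigvee(C_i\setminus P)\Big),$$

where every occurrence of a variable $y$ is a fresh copy of rate $q_y/272$.

Let $S$ be a model of $f$ and let $A=S\cap P$. If $A\cap H$ is a near-cover, then $S$ contains a member of $\mathcal G$. Otherwise $S$ satisfies the disjunct of $A$, in which no label is repeated. By Lemma 3.6(3), $g$ can be derived from $f$ at rates $q/272$.

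The first part of $g$ has probability at most $1/8$. Let $\nu(A)$ count the $i$ with $C_i\cap A=\emptyset$. Each $\bigvee(C_i\setminus P)$ has probability at most $1-\delta$. Also $\nu(A)\ge\nu(A\cap H)-\sum_{y\in A\setminus H}d_y$ and $1-\delta\ge1/e$. By the union bound, the second part has probability at most $\Sigma_1\exp(\Sigma_2)$, where

$$\Sigma_1=\sum_{\substack{A\subseteq H\\\text{not a near-cover}}}q^A(1-\delta)^{\nu(A)},\qquad\Sigma_2=\sum_{y\in P\setminus H}q_ye^{d_y}.$$

By Eq. 6, $\mathbb E[\Sigma_1]\le e^{q(H)}(1-\gamma\delta)^s\le e^{-99\kappa s}$. For $y\notin H$,

$$\mathbb E[e^{d_y}1_{d_y\ge2}]\le\sum_{r\ge2}\frac{(es\rho(y))^r}{r!}\le12(s\rho(y))^2,$$

so $\mathbb E[\Sigma_2]\le12\kappa s$. By Markov's inequality, some choice of the $C_i$ keeps both sums within three times these bounds. For this choice, $\mathbb P[g]\le1/8+3e^{-63\kappa s}<1/2$. The rates were divided by $272\ell/w=O(\log m/\log\log m)$. □

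## 7. MODELS, QUERIES AND THRESHOLDS

### 7.1. Model-based Bounds

PROPOSITION 7.1 (GAP OF MODELS). *If only step (M) is allowed, then positive CNFs with at most $m$ clauses have gap $\Theta(\log m)$.*

PROOF. If $\mathbb P[f;\lambda]\le1/2$, then some clause has total rate at most $\ln(2m)$. Keeping only this clause gives gap at most $\log_2(2m)$.

Conversely, let $r=\lfloor\log_{16}m\rfloor$, and let $f$ say that at least $r$ of $4r$ variables are true. It has at most $m$ clauses, and $\mathbb P[f;1/8]\le1/2$ by Markov's inequality. Let $g\ne1$ be a read-once formula implied by $f$. Write it as a disjunction of single variables and conjunctions. We can falsify $g$ by setting to false only the single variables and the smaller side of each conjunction. This leaves at least $r$ variables true unless there are more than $2r$ single variables. Hence $\mathbb P[g;\lambda]\ge1-e^{-2r\lambda}$, and the gap is $\Omega(r)$. □

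Exchanging true and false turns Theorems 3.3 and 3.4 and Proposition 7.1 into statements about *lower* bounds for positive DNFs with $m$ terms. Dividing rates by $K$ then becomes replacing each $p$ by $p^{1/K}$.

### 7.2. Probabilistic Queries

Consider the query $Q_k :\!- R_1(X_1),\dots,R_k(X_k),D(X_1,\dots,X_k)$, where the $R_i$ are tuple-independent and $D$ is deterministic.

COROLLARY 7.2 (LINEAGES). *The lineages of $Q_k$, and the positive DNFs with terms of size at most $k$, have gap $\Omega(\log k/\log\log k)$ and $O(\log k)$.*

PROOF. The Kahn–Kalai theorem [Park and Pham 2024], in the non-uniform form of Park and Vondrák [2023], says the following. A positive DNF of width at most $k$ and probability at most $1/2$ implies a DNF whose term probabilities sum to at most $1/2$ once the rates are divided by $O(\log k)$. Lemma 3.6(3) turns this into the upper bound.

For the lower bound, take $f$ with $m=\lfloor k^{1/3}\rfloor$ from Sect. 4.1, and spread its variables evenly over the $R_i$. Add one certain tuple to each $R_i$. Let $D$ list the minimal models with at most one variable per table, padded with certain tuples. With those tuples set to true, the lineage implies $f$, so Proposition 4.1 applies to it.

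By Proposition 4.3, $T^*$ has two variables in one table with probability at most $3(2q)^2N^2/(2k)\le6(d+2)^2/m\le1/4$. Let $g$ be derived from the lineage at rate $K/n$. Set each copy of a certain tuple to 1 if its probability is 1, and to 0 otherwise. This preserves forcing and does not increase $\mathbb P[g]$. Then $T^*$ forces $g$ with probability at least $3/4$. So $\psi(\mathbb P[g])\ge1/4$, and $\mathbb P[g]\ge0.99$. □

### 7.3. Coupon Collector Arguments

For positive $F$ and $G$, the inequality of Harris [1960] gives $\mathbb P[F\cup G]\le1-(1-\mathbb P[F])(1-\mathbb P[G])$. The BK inequality [van den Berg and Kesten 1985] gives $\mathbb P[F\square G]\le\mathbb P[F]\,\mathbb P[G]$.

COROLLARY 7.3 (LIMITS OF HARRIS AND BK). *Let $f$ and $p$ be as in Sects. 4 and 5, so that $p$ is a factor $\Omega(\log m/\log\log m)$ below the threshold of $f$.*

(1) *Any upper bound on $\mathbb P_p[f]$ obtained from the probabilities of single variables by inclusion and these two inequalities is at least 0.99.*

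(2) *Let each model of $f$ be accepted by a member of a finite family of certificates $(A;F_1,\dots,F_s)$ in which all $\mathbb P_p[F_i]\ge0.99$. Then the sum of $p^{|A|}\prod_i\mathbb P_p[F_i]$ over the family is at least $1/3$.*

PROOF. (1) Unfold the argument into a tree, with $\vee$ for $\cup$ and $\wedge$ for $\square$. This is a labelled read-once formula whose probability is the bound obtained, and Lemma 3.6(3) applies to it.

(2) For $\varepsilon\le0.01$ we have $1-\varepsilon\ge\exp(-\varepsilon^{1/K}/64)$. As in the proof of (W4), $1-\mathbb P_q[F_i]\ge(1-\mathbb P_p[F_i])^{1/K}$. Also $p\ge2q$. So each summand is at least the cost of its certificate, and $\mathrm{wt}(f)\ge1/3$. □

## 8. RELATED WORK AND DISCUSSION

Work on dissociation since [Gatterbauer and Suciu 2014] has mainly sought good bounds within restricted families. Gatterbauer and Suciu [2015] enumerate the minimal query plans. Chou et al. [2018] apply oblivious bounds to weighted model counting. Van den Heuvel et al. [2019] tune the probabilities of the copies inside a branch-and-bound scheme. We know of no earlier lower bound on the gap that covers all derivations, and of no earlier $o(\log m)$ upper bound for all positive CNFs. Lemma 3.6(1) repeats the variable-splitting argument behind both oblivious bounds and the BK inequality. Its use in Proposition 4.3 is a known extension of BK [Baron and Kahn 2019].

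A second line of work compares thresholds with the union bound. Kahn and Kalai [2007] conjectured, and Park and Pham [2024] proved, that the loss is at most logarithmic. The basic example with logarithmic loss is a conjunction of disjoint clauses, on which dissociation is exact. Dubroff [2026] records the intuition that such losses come from a coupon collector prerequisite, and he suggests that formalizing it would be useful. His own example is proved by a union bound over BK products. Corollary 7.3 shows that this method, in the two forms stated there, does not capture all thresholds. Our formula is itself a structured coupon collector in the sense of Falgas-Ravry et al. [2016], so it does not contradict the informal intuition.

Several of our tools are borrowed. Definition 4.2 extends the fractional covers of Talagrand [2010], and $T^*$ plays the role of his spread measure. The critical sets of Lemma 5.1 are related to the boosters of Friedgut and Bourgain [Friedgut 1999]. Revealing a few samples to create near independence is the pinning method of Montanari [2008] and Raghavendra and Tan [2012]. Giving equal mass to every scale recalls the soliton distribution of Luby [2002].

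## 9. OUTLOOK

We showed that an unrestricted search over conjunctive and disjunctive dissociations improves the worst-case gap on positive CNFs by a factor $\Theta(\log\log m)$ over keeping a single clause. Three questions remain. In terms of the width $k$, a factor $\log\log k$ separates the two bounds of Corollary 7.2. We do not know whether the lower bound holds with polynomially many variables. Finally, our proof does not cover oblivious dissociations that are neither conjunctive nor disjunctive.

## REFERENCES

- J. D. Baron and J. Kahn. 2019. A natural extension of the BK inequality. arXiv:1905.02883.
- J. van den Berg and H. Kesten. 1985. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22.
- L. Chou, W. Gatterbauer, and V. Gogate. 2018. Dissociation-based oblivious bounds for weighted model counting. In *UAI*.
- Q. Dubroff. 2026. Thresholds vs. expectation thresholds for non-spanning graphs. arXiv:2602.00278.
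- V. Falgas-Ravry, J. Larsson, and K. Markström. 2016. Speed and concentration of the covering time for structured coupon collectors. arXiv:1601.04455.
- R. Fink and D. Olteanu. 2011. On the optimal approximation of queries using tractable propositional languages. In *ICDT*.
- T. Fischer and Y. Person. 2027. Fractional vs. expectation thresholds: An exposition of a variation of OpenAI's proof of Talagrand's conjecture. arXiv:2612.46441.
- E. Friedgut. 1999. Sharp thresholds of graph properties, and the k-SAT problem. With an appendix by J. Bourgain. *J. Amer. Math. Soc.* 12.
- W. Gatterbauer and D. Suciu. 2014. Oblivious bounds on the probability of Boolean functions. *ACM Trans. Database Syst.* 39. arXiv:1409.6052.
- W. Gatterbauer and D. Suciu. 2015. Approximate lifted inference with probabilistic databases. *PVLDB* 8.
- T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.
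- J. Kahn and G. Kalai. 2007. Thresholds and expectation thresholds. *Combin. Probab. Comput.* 16.
- M. Luby. 2002. LT codes. In *FOCS*.
- A. Montanari. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- OpenAI. 2026. Integral and fractional expectation thresholds are equivalent. Preprint, github.com/openai/math.
- B. Park and J. Vondrák. 2023. A simple proof of the non-uniform Kahn–Kalai conjecture. arXiv:2306.12576.
- J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37.
- P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*.
- M. Talagrand. 2010. Are many small sets explicitly small? In *STOC*.
- M. Van den Heuvel, P. Ivanov, W. Gatterbauer, F. Geerts, and M. Theobald. 2019. Anytime approximation in probabilistic databases via scaled dissociations. In *SIGMOD*.
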